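# The Isomorphism Problem for Finite-State Games, with an Exact Complexity for Each Information Architecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** An isomorphism of node-and-choice forms (Streufert 2019) may rename choices separately at each information set. This paper asks whether such isomorphisms can be recognized among infinite-horizon games specified by finitely many players, states, actions, and signals, with rational data. Hidden states are integrated out. Isomorphisms fix the players and preserve chance probabilities and expected period payoffs.

The answer is determined by the information architecture, which is the preorder recording who observes whom. If the preorder is total and has $k$ levels, isomorphism is decidable, and it is complete for $k$-fold Ackermann time under primitive recursive reductions. In particular, it is Ackermann-complete for partially observable Markov decision processes. With an unbounded number of levels it is $\mathbf F_{\omega+1}$-complete. If the preorder is not total, isomorphism is $\Pi^0_1$-complete, and some isomorphic games have no computable isomorphism.

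The lower bounds hold for every notion of sameness between isomorphism and equality of discounted Nash equilibrium payoffs.

*Keywords:* extensive form, isomorphism, stochastic game, nested information, decidability. *JEL Classification:* C73.

## 1. Introduction

### 1.1. The recursive style

In applications, an infinite-horizon game is seldom given as a tree. It is usually given by a finite table, which says how the current state and actions determine payoffs, signals, and the next state. This recursive style includes [1] repeated games with public or private monitoring, [2] repeated games with incomplete information, [3] stochastic games, and [4] partially observable Markov decision processes. It is the general model of Mertens, Sorin, and Zamir 2015.

Each table unfolds into an extensive form, and different tables can unfold into the same form. For example, one table might offer a player the actions "left" and "right", while another offers "repeat my last move" and "switch". No single renaming of the actions turns one table into the other. Yet the two describe one game, because the player can translate between them by using what she remembers.

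Streufert 2019 (henceforth "SF") supplies the appropriate concept. In its category **NCF** of node-and-choice forms, every information set has its own choices, and so an isomorphism can rename choices differently at different information sets. SF sets recursive specifications aside (SF note 2). Their unfoldings, however, are **NCF** forms.

### 1.2. General motivation

SF proposes that game theory should concern equivalence classes of games, and that results should be translated between the members of a class. Three questions then arise. [a] Can one tell whether two specifications belong to the same class? [b] Can one find a canonical member of the class? [c] Can one carry out the translation?

For finite trees, exhaustive search answers all three. For the recursive style it does not, because an isomorphism consists of infinitely many local renamings. Moreover, hidden states typically generate infinitely many beliefs. Even with one player, it is undecidable whether the optimal discounted payoff exceeds a given number (Madani, Hanks, and Condon 2003).

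### 1.3. The classification

An *architecture* specifies which players observe the actions and signals of which others. It is *nested* if, of any two players, one observes the other. Players who observe each other form a *level*. For the isomorphisms defined in Section 2.2, the results are as follows.

| Architecture | Isomorphism problem | Reference |
|---|---|---|
| nested, with $k$ levels | complete for $k$-fold Ackermann time | Corollary 3.4(a) |
| nested, given in the input | $\mathbf F_{\omega+1}$-complete | Corollary 3.4(b) |
| not nested | $\Pi^0_1$-complete | Theorem 4.1 |

Thus each level of information costs one application of Ackermann's function. The cost comes from the hidden states. If the players' pooled observations determine the state, the problem is elementary for each fixed nested architecture (Proposition 3.2).

The lower bounds do not arise because isomorphism is too fine a relation. Each reduction produces two games which either are isomorphic or have different Nash equilibrium payoffs.

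Finally, Corollary 5.1 shows that each of the questions [a]–[c] has a positive answer exactly when the architecture is nested.

### 1.4. Earlier work

Thompson 1952, Elmes and Reny 1994, and Battigalli, Leonetti, and Maccheroni 2020 characterize equivalences of finite extensive forms by lists of transformations. Streufert 2021 develops a category of games with payoffs. Gabarró, García, and Serna 2011 study the complexity of isomorphism for finite strategic games. Kuske, Liu, and Lohrey 2013 prove undecidability of isomorphism for several classes of automatic structures.

If no renaming is allowed, the present problem becomes the equivalence of weighted automata, which is solvable in polynomial time (Schützenberger 1961; Tzeng 1992). Nested information is known to mark the boundary of decidability in distributed synthesis (Peterson and Reif 1979; Pnueli and Rosner 1990; Finkbeiner and Schewe 2005). Proposition 3.2 and Theorem 4.1 adapt arguments from that literature (see also Berwanger and van den Bogaard 2015). Its algorithms need a finite-state winning condition, and equality of conditional expectations is not such a condition.

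The main contribution is the pair of matching bounds for nested architectures. The upper bound uses descending chains of algebraic sets, as do Müller-Olm and Seidl 2004 and Benedikt, Duff, Sharad, and Worrell 2017. The latter paper proves Ackermann-completeness of zeroness for polynomial automata, and is the closest precedent for the one-level case. The new step is Lemma A.2, which uses the invertibility of renamings to bound all the relevant sets at once.

The lower bound borrows the forward and backward lossy computation of Ackermann's function from Urquhart 1999 and Schnoebelen 2010. It also uses a parity device in the spirit of Cai, Fürer, and Immerman 1992 and Jančar and Srba 2008. The new step is to use one player's uncertainty about another's information as an array of Ackermannian length.

### 1.5. Organization

Section 2 defines the games and their isomorphisms. Section 3 treats nested architectures, Section 4 treats the others, and Section 5 draws consequences. Appendix A proves the upper bounds, Appendix B proves the nested lower bound, and Appendix C proves undecidability.

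## 2. The Category of Finite-State Games

### 2.1. Objects

Let $I=\{1,\dots,|I|\}$ be a finite nonempty set of *players*. A *finite-state game* $G$ consists of

- [G1] a finite set $Q$ of *states*, with an initial state $q^o$,
- [G2] for each player $i$, finite nonempty sets $A_i$ of *actions* and $Y_i$ of *signals*,
- [G3] rational probabilities $P(y,q'\mid q,a)$ of the signal profile $y$ and next state $q'$, given the state $q$ and action profile $a$, and
- [G4] *period payoffs* $r(q,a)\in\mathbb Q^I$.

All these are given by explicit tables. In each period the players act simultaneously. Each player observes and remembers her own actions and signals, and nothing else.

A *letter* is a pair $\sigma=(a,y)$, and $\Sigma$ is the set of letters. A *history* is a word $w\in\Sigma^*$. Player $i$'s part of $\sigma$ is $\sigma_i=(a_i,y_i)$, and her part of $w$ is her *private history* $w_i$.

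Define matrices by $M_\sigma(q,q')=P(y,q'\mid q,a)$, and let $M_w$ be their product along $w$. Let $v^o$ be the unit row vector at $q^o$, and let $p(w)=v^oM_w\mathbf 1$. Call $w$ *feasible* iff $p(w)>0$. For each history $w$ and letter $\sigma=(a,y)$, define
$$f(w\sigma)=\big(\,p(w\sigma),\ v^oM_w\,r(\cdot,a)\,\big).$$
Note that $f(w\sigma)=0$ when $w$ is infeasible.

The *unfolding* of $G$ is the following extensive form. At each feasible history $w$, the players choose their actions in numerical order. Two nodes of player $i$ share an information set iff they have the same $w_i$. Her choices there are the pairs $(w_i,a_i)$, with different players' choices regarded as distinct. At the resulting node $wa$, the players receive the conditional expected payoff $v^oM_wr(\cdot,a)/p(w)$. Then a chance player, whose information sets are singletons, moves to each feasible $w\sigma$ with $\sigma=(a,y)$ with probability $p(w\sigma)/p(w)$.

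The unfolding is an **NCF** form, augmented with probabilities and payoffs. States do not appear in its nodes. To make them appear, one can add a player who has one action and observes everything.

### 2.2. Isomorphisms

An **NCF** isomorphism consists of bijections for nodes, choices, and players, which preserve the assignment of choices to players and the node that results from each feasible choice (SF Theorem 2.4). It also preserves the root, stages, and information sets (SF Proposition 2.6).

An *isomorphism* from $G$ to $G'$ is an **NCF** isomorphism of their unfoldings which fixes each player and preserves the chance probabilities and period payoffs. It carries strategies to strategies and preserves expected payoffs at every discount factor.

Isomorphic games have equally many actions for each player, and unused signals can be added freely. So assume henceforth that the two games being compared have the same sets $A_i$ and $Y_i$.

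Let $\Lambda_i$ be the group of permutations of $A_i\times Y_i$ which have the form $(a_i,y_i)\mapsto(\alpha(a_i),\beta(a_i,y_i))$. A *relabeling* assigns an element $\lambda_i(w_i)\in\Lambda_i$ to each private history of each player. It induces a length-preserving bijection $\pi$ of $\Sigma^*$ by
$$\pi(w\sigma)=\pi(w)\,\big(\lambda_i(w_i)\,\sigma_i\big)_{i\in I}.$$

**Proposition 2.1.** *$G$ and $G'$ are isomorphic iff some relabeling satisfies $f=f'\circ\pi$. This holds iff, for every $m$, some relabeling satisfies that equation on the words of length at most $m$.* (Proof here.)

*Proof.* Suppose $f=f'\circ\pi$. Then $\pi$ matches the feasible histories of the two games. The permutations $\alpha$ extend it to the intermediate nodes and define the bijection for choices. Information sets are preserved because $\pi(w)_i$ is an injective function of $w_i$. Probabilities and payoffs are preserved because they are ratios of coordinates of $f$.

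Conversely, take an isomorphism with node bijection $\tau$. Since $\tau$ preserves stages and information sets, it matches feasible histories, and $\tau(w)_i$ is an injective, prefix-preserving function of $w_i$. The bijection for choices gives a permutation $\alpha$ of $A_i$ at each $w_i$ that occurs. So the letters that can follow $w_i$ are renamed by an injective map $(a_i,y_i)\mapsto(\alpha(a_i),\beta(a_i,y_i))$. Extend it to an element $\lambda_i(w_i)$ of $\Lambda_i$, and use the identity at private histories that do not occur.

The resulting $\pi$ agrees with $\tau$ on feasible histories. Being a bijection, it also matches infeasible histories. Hence $f=f'\circ\pi$.

The last sentence of the proposition follows from König's lemma. ∎

A *sameness relation* is any relation on games such that [1] isomorphic games are related and [2] related games have the same set of Nash equilibrium payoffs at discount factor $1/2$. Isomorphism and equality of Nash payoffs are the two extremes. The particular discount factor plays no role.

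### 2.3. Architectures

An *architecture* is a preorder $\succcurlyeq$ on $I$. A game *has* this architecture iff, whenever $i\succcurlyeq j$, the part $\sigma_j$ is a function of $\sigma_i$ on the letters with $M_\sigma\ne0$. The architecture is *nested* iff it is total, and then its equivalence classes are its *levels*. For example, one-player games have one level, as do games in which all actions and signals are public.

Let $\mathrm{Iso}(\succcurlyeq)$ be the problem of deciding whether two games with architecture $\succcurlyeq$ are isomorphic.

A game is *transparent* iff each row of each $M_\sigma$ has at most one nonzero entry. Then each feasible history determines the state.

### 2.4. Complexity classes

With superscripts denoting iteration, define
$$F_0(x)=x+1,\qquad F_{i+1}(x)=F_i^{x+1}(x),\qquad F_\omega(x)=F_x(x),\qquad F_{\omega+1}(x)=F_\omega^{x+1}(x).$$
These functions are increasing, and $F_\omega$ is a version of Ackermann's function. Each primitive recursive $g$ is bounded on the positive integers by some $F_i$. It follows that there is a constant $c$ with
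$$g(F_\omega(x))\le F_\omega(x+c)\quad\text{for all }x.\tag{1}$$

Let $k$-ACK be the class of problems decidable, on inputs of size $n$, in time $F_\omega^k(g(n))$ for some primitive recursive $g$. Hardness refers to primitive recursive many-one reductions. Thus 1-ACK is the class of Ackermannian problems in Schmitz 2016.

That paper's class $\mathbf F_{\omega+1}$ is defined by the time bounds $F_{\omega+1}(g(n))$. Here $g$ and the reductions may be any functions computable in time bounded by a fixed iterate of $F_\omega$.

## 3. The Subcategories with Nested Information

### 3.1. Deciding isomorphism

**Theorem 3.1.** *(a) If $\succcurlyeq$ is nested with $k$ levels, then $\mathrm{Iso}(\succcurlyeq)$ belongs to $k$-ACK. (b) If the nested architecture is part of the input, isomorphism is decidable in time $F_{\omega+1}(O(n))$.* (Proof A.4.)

The proof removes the levels one at a time, starting with the best informed. For any horizon and any renamings by the remaining levels, the pairs of belief vectors that can be matched form a finite union of linear subspaces. Lemma A.2 bounds the number of subspaces, independently of the horizon and the renamings. Consequently, although the next level's information sets may grow without bound, boundedly many of their members decide which renamings work. Lemma A.3 uses this to remove that level.

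**Proposition 3.2.** *For each fixed nested architecture, isomorphism of transparent games is decidable in time bounded by a tower of exponentials of fixed height.* (Proof A.5.)

### 3.2. The cost of a level

A *counter machine* is a deterministic program with finitely many nonnegative counters, initially zero. It can increment a counter, test a counter for zero and decrement it otherwise, or halt.

**Theorem 3.3.** *Suppose a counter machine, an integer $n\ge1$, and a nested architecture with $k$ levels are given. Then one can construct, primitive recursively, games $G_0$ and $G_1$ with that architecture such that the following hold.*

*(a) If the machine does not halt within $F_\omega^k(n)$ steps, the games are isomorphic.*

*(b) If it does, then zero is a Nash payoff of $G_0$ but not of $G_1$.*

*The players have common payoffs and at most two actions each, and the games differ only in their initial states.* (Proof B.3.)

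**Corollary 3.4.** *(a) If $\succcurlyeq$ is nested with $k$ levels, then $\mathrm{Iso}(\succcurlyeq)$ is $k$-ACK-complete. (b) If the nested architecture is part of the input, isomorphism is $\mathbf F_{\omega+1}$-complete. (c) Both hardness statements hold for every sameness relation.* (Proof here.)

*Proof.* Membership is Theorem 3.1. For hardness, take a problem in $k$-ACK and an input to it. Build a counter machine which halts iff the answer is negative. Counter machines simulate Turing machines with elementary slowdown. So by (1), if the machine halts, it does so within $F_\omega^k(n)$ steps, where $n$ is primitive recursive in the input.

Now apply Theorem 3.3. The two games are related, under any sameness relation, iff the answer is positive. For (b), argue in the same way with $k=n+1$. ∎

## 4. The Subcategories without Nested Information

If neither of two players observes the other, their renamings must be coordinated along chains of overlapping information sets. Such a chain can follow an arbitrary computation. Call an isomorphism *computable* iff its bijection for nodes is computable.

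**Theorem 4.1.** *Suppose $\succcurlyeq$ is not nested. Then the following hold.*

*(a) $\mathrm{Iso}(\succcurlyeq)$ is $\Pi^0_1$-complete. Every sameness relation is $\Pi^0_1$-hard, even on the transparent games with this architecture.*

*(b) There are two isomorphic transparent games with this architecture which have no computable isomorphism.* (Proof C.1.)

## 5. Further Remarks

### 5.1. Consequences for translation

**Corollary 5.1.** *For the games with a given architecture, the following are equivalent.*

*(a) The architecture is nested.*

*(b) Isomorphism is decidable.*

*(c) Some algorithm sends each game to an isomorphic game, and has the same output on isomorphic inputs.*

*(d) Isomorphism is the equivalence relation generated by some computably enumerable set of pairs of games.*

*(e) Any two isomorphic games have a computable isomorphism.* (Proof here.)

*Proof.* Theorem 3.1 shows that (a) implies (b). Given (b), send each game to the first isomorphic game in a fixed enumeration. This gives (c), and the algorithm's input-output pairs give (d). Under (d), isomorphism is computably enumerable, and so it is not $\Pi^0_1$-hard. Thus (d) implies (a) by Theorem 4.1(a). Also, (e) implies (a) by Theorem 4.1(b).

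It remains to derive (e) from (b). Take a bijection between the two games' feasible histories of length $m$. Enlarge the states so that they record the first $m$ letters. In the following period, add a bonus to player 1's payoff. Give matched histories equal bonuses, and make all other pairs of bonuses differ by more than twice the largest absolute payoff.

The architecture is unchanged. The modified games are isomorphic iff the given bijection extends to an isomorphism of the original games. Hence extendability is decidable, and an isomorphism can be computed one period at a time. ∎

Part (d) says that, without nested information, no effective list of transformations in the manner of Thompson 1952 generates isomorphism of finite-state games.

### 5.2. Future research

[1] The lower bounds apply to all sameness relations, but the algorithm concerns isomorphism only. It is open which coarser relations, such as those allowing the coalescing of moves, are decidable under nested information.

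[2] The hard instances have common payoffs. I have not determined the complexity for two-player zero-sum games.

[3] An architecture is fixed over time. It would be useful to treat games in which the ranking of the players' information changes during play.

## Appendix A. Upper Bounds

Take finite alphabets $\Sigma^1,\dots,\Sigma^k$ and a permutation group $\Lambda^j$ on each $\Sigma^j$. Let $\Sigma$ and $\Lambda$ be their products. A *nested relabeling* is a tuple of functions
$$\lambda^j:(\Sigma^j\times\dots\times\Sigma^k)^*\to\Lambda^j,\qquad 1\le j\le k.$$
It acts on $\Sigma^*$ as in Section 2.2, and I identify it with the resulting bijection $\pi$. These bijections form a group, because the coordinates $j,\dots,k$ of $\pi(w)$ are a bijective function of those of $w$.

Let $\ell(\pi)\in\Lambda$ be the permutation used at the empty word, and let $\pi^\sigma$ be the continuation after $\sigma$. Thus $\pi(\sigma w)=(\ell(\pi)\sigma)\,\pi^\sigma(w)$. When $k=0$, there is one letter and one relabeling.

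A *system of depth $k$* consists of these alphabets and groups, together with

- [S1] a space $V=\mathbb Q^D$ of row vectors,
- [S2] a finite set $E$ of *branches* $e$, each with a letter $\sigma_e$ and a matrix $A_e$, and
- [S3] a finite set $C$ of *rules* $c$, each with a label $\ell_c\in\Lambda$, a subspace $K_c\subseteq V\times V$, and matrices $B_{c,e}$ for $e\in E$.

It defines relations by $R^0(\pi)=V\times V$ and
$$R^{m+1}(\pi)=\bigcup_{c\,:\,\ell_c=\ell(\pi)}\Big\{(v,v')\in K_c\ \Big|\ (\forall e)\ (vA_e,\,v'B_{c,e})\in R^m(\pi^{\sigma_e})\Big\}.\tag{2}$$
Each $R^m(\pi)$ is a finite union of subspaces, and these sets decrease with $m$. Write $\sim_m$ for $R^m(\mathrm{id})$.

The system is *invertible* iff, for all $m$, $\pi$, and $\rho$,

- [I1] $(v,v')\in R^m(\pi)$ implies $(v',v)\in R^m(\pi^{-1})$, and
- [I2] $(v,v')\in R^m(\pi)$ and $(v',v'')\in R^m(\rho)$ imply $(v,v'')\in R^m(\rho\pi)$.

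I repeatedly use the fact that, over $\mathbb Q$, a subspace contained in a finite union of subspaces is contained in one of them. The first lemma is a standard estimate of the kind in Figueira, Figueira, Schmitz, and Schnoebelen 2011.

**Lemma A.1.** *Let $s=\max\{|C|,|E|,1\}$ and $N_0=F_{2D+4}(s)$. Then $\sim_m$ is constant for $m\ge N_0$, and every $\sim_m$ is a union of at most $N_0$ subspaces.*

*Proof.* *Claim 1: Suppose $x\ge1$. If a lexicographically strictly decreasing sequence in $\mathbb N^d$ has $L$ terms, and the entries of term $m=0,1,\dots$ are at most $F_3^m(x)$, then $F_3^L(x)\le F_{3+d}(x)$.*

For $d=0$ we have $L\le1$. For $d+1$, divide the sequence into at most $x+1$ blocks on which the first entry is constant. By induction, each block raises the current bound from $x'$ to at most $F_{3+d}(x')$. So the final bound is at most $F_{3+d}^{x+1}(x)=F_{4+d}(x)$.

*Claim 2: Count the maximal subspaces of a finite union of subspaces by dimension, from $2D$ down to $0$. If $X'\subsetneq X$, then the count of $X'$ is lexicographically smaller.*

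Let $d$ be the largest dimension of a maximal subspace of $X$ not contained in $X'$. A maximal subspace of $X'$ with dimension at least $d$ is maximal in $X$, since any larger subspace of $X$ lies in $X'$. So the counts agree above dimension $d$, and the count falls at $d$.

*Conclusion.* Every continuation of the identity is the identity. So (2) obtains $\sim_{m+1}$ from $\sim_m$ by a fixed operation, and the sequence decreases strictly until it becomes constant. If $\sim_m$ is a union of at most $x$ subspaces, where $x\ge s$, then $\sim_{m+1}$ is a union of at most $sx^s\le F_3(x)$. Apply the claims with $d=2D+1$. ∎

**Lemma A.2.** *In an invertible system, every $R^m(\pi)$ is a union of at most $(sN_0^s)^DN_0$ subspaces.*

*Proof.* Let $X^m(\pi)$ be the projection of $R^m(\pi)$ onto its first coordinate. Let $b=sN_0^s$.

*Claim 1: If $(v,u)\in R^m(\pi)$, then $(v,v')\in R^m(\pi)$ iff $u\sim_m v'$.*

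This follows from [I1] and [I2].

*Claim 2: If $A:W\to V$ is linear and $WA\subseteq X^m(\pi)$, then there is a linear $U:W\to V$ with $(vA,vU)\in R^m(\pi)$ for all $v\in W$.*

The subspace $WA$ lies in the projection of a single subspace of $R^m(\pi)$. Take a linear section of that projection.

*Claim 3: If a subspace $W\subseteq V$ is not contained in $X^m(\pi)$, then $W\cap X^m(\pi)$ is covered by at most $b$ proper subspaces of $W$.*

Consider the triples $(t,\rho,A)$, with $A:W\to V$ linear, such that
$$\text{[a]}\ \ (W\cap X^m(\pi))A\subseteq X^t(\rho)\qquad\text{and}\qquad\text{[b]}\ \ WA\not\subseteq X^t(\rho).$$
One such triple consists of $m$, $\pi$, and the inclusion. Choose one with $t$ minimal. Then $t\ge1$, because $X^0(\rho)=V$.

For each branch $e$, the triple $(t-1,\rho^{\sigma_e},AA_e)$ satisfies [a]. This follows from (2), because $A_e$ does not depend on the rule. By minimality the triple violates [b]. So Claim 2 gives a linear $U_e$ with $(vAA_e,vU_e)\in R^{t-1}(\rho^{\sigma_e})$ for all $v\in W$.

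By (2) and Claim 1, the set $\{(v,v')\in W\times V\mid(vA,v')\in R^t(\rho)\}$ equals
$$\bigcup_{c\,:\,\ell_c=\ell(\rho)}\big\{(v,v')\ \big|\ (vA,v')\in K_c\ \text{ and }\ (\forall e)\ vU_e\sim_{t-1}v'B_{c,e}\big\}.$$
By Lemma A.1, this is a union of at most $b$ subspaces. Its projection to $W$ contains $W\cap X^m(\pi)$ by [a], and differs from $W$ by [b].

*Conclusion.* By Claim 3 and induction on $\dim W$, the set $W\cap X^m(\pi)$ is a union of at most $b^{\dim W}$ subspaces. So $X^m(\pi)$ is a union of at most $b^D$ subspaces. Above each of them, Claims 1 and 2 describe $R^m(\pi)$ by a condition $vU\sim_m v'$. That condition defines a union of at most $N_0$ subspaces. ∎

For $k\ge1$, let a bar denote the deletion of level 1. The map $\pi\mapsto\bar\pi$ is a surjective homomorphism. Call $\pi$ a *lift* of $\bar\pi$.

**Lemma A.3.** *Take an invertible system of depth $k\ge1$ in which every $R^m(\pi)$ is a union of at most $N$ subspaces. Let $h=\binom{2D+N}{N}$. Define relations on $V^h$ by letting $((v_i),(v_i'))\in\bar R^m(\bar\pi)$ iff some lift $\pi$ has $(v_i,v_i')\in R^m(\pi)$ for all $i\le h$. Then these are the relations of an invertible system of depth $k-1$. That system is primitive recursive in $N$ and the given system.*

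*Proof.* *Claim 1: Each nonempty finite list of points in $V\times V$ has a sublist of length $h$, possibly with repetitions, such that every $R^m(\pi)$ containing the sublist contains the list.*

A union of at most $N$ subspaces is the common zero set of polynomials of degree at most $N$, namely products of linear forms. The polynomials of degree at most $N$ form a space of dimension $h$. Choose a sublist whose evaluation functionals on this space span those of the list.

*The new system.* A new branch consists of a letter $\sigma\in\Sigma$ and pairs $(i_1,e_1),\dots,(i_h,e_h)$, where $i_t\le h$ and $\sigma_{e_t}=\sigma$ for each $t$. Its letter is $\bar\sigma$, and its matrix sends $(v_i)_i$ to $(v_{i_t}A_{e_t})_t$.

A new rule is a tuple $(c_1,\dots,c_h)$ of old rules with a common label $\ell$. Its label is $\bar\ell$, and its subspace is the product of the $K_{c_i}$. On the above branch, its matrix sends $(v'_i)_i$ to $(v'_{i_t}B_{c_{i_t},e_t})_t$.

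*Claim 2: $\bar R$ satisfies (2) for the new system.*

Level 1 observes whole letters. So a lift of $\bar\pi$ consists of a first permutation $\ell$ with $\bar\ell=\ell(\bar\pi)$ and, independently for each $\sigma\in\Sigma$, a lift of $\bar\pi^{\bar\sigma}$.

Hence $((v_i),(v_i'))\in\bar R^{m+1}(\bar\pi)$ iff there are rules $c_i$, with such a common label $\ell$, for which [a] each $(v_i,v'_i)$ is in $K_{c_i}$, and [b] for each $\sigma$, the list
$$\big(v_iA_e,\ v'_iB_{c_i,e}\big),\qquad i\le h,\ \ \sigma_e=\sigma,$$
lies in $R^m(\rho)$ for a single lift $\rho$ of $\bar\pi^{\bar\sigma}$. By Claim 1, [b] holds iff, for each $\sigma$, every sublist of length $h$ lies in $\bar R^m(\bar\pi^{\bar\sigma})$. This is (2).

Finally, [I1] and [I2] are inherited, because inverses and products of lifts are lifts of the inverses and products. ∎

**Proof A.4** (for Theorem 3.1). Number the levels so that level 1 is the best informed. Let $\Sigma^j$ and $\Lambda^j$ be the products of $A_i\times Y_i$ and of $\Lambda_i$ over the players $i$ of level $j$.

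*Claim 1: Proposition 2.1 remains true with nested relabelings.*

Every relabeling is a nested relabeling. Conversely, suppose a nested $\pi$ satisfies $f=f'\circ\pi$. On feasible histories, the private history of a level-$j$ player determines the coordinates $j,\dots,k$. So some relabeling $\tilde\pi$ agrees with $\pi$ at $w\sigma$ whenever $w$ is feasible. If $w$ is infeasible, the two maps agree on its shortest infeasible prefix, whose image is infeasible. Then $f$ and $f'\circ\tilde\pi$ both vanish at $w\sigma$. König's lemma applies as before.

*The initial system.* Place the two games side by side on the disjoint union of their state sets, and let $V$ be the corresponding space of row vectors. For $\sigma=(a,y)$, let $O_\sigma$ be the matrix with column blocks $M_\sigma\mathbf 1$ and $r(\cdot,a)$. Let $f_v(w\sigma)=vM_wO_\sigma$.

Use one branch for each letter, with $A_\sigma=M_\sigma$. Use one rule for each $\ell\in\Lambda$, with
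$$K_\ell=\{(v,v')\mid(\forall\sigma)\ vO_\sigma=v'O_{\ell\sigma}\}\qquad\text{and}\qquad B_{\ell,\sigma}=M_{\ell\sigma}.$$
By induction, $(v,v')\in R^m(\pi)$ iff $f_v=f_{v'}\circ\pi$ on the words of length at most $m$. So the system is invertible, and each $R^m(\pi)$ is a single subspace. By Claim 1, the games are isomorphic iff their initial vectors satisfy
$$(\forall m)(\exists\pi)\quad(v,v')\in R^m(\pi).\tag{3}$$

*The algorithm.* Condition (3) is preserved by Lemma A.3 when $v$ and $v'$ are replaced by constant $h$-tuples. Apply that lemma $k$ times. The first application uses $N=1$, and each later application uses the bound of Lemma A.2. At depth 0 the only relabeling is the identity. By Lemma A.1, condition (3) then becomes $v\sim_{N_0}v'$, which can be checked from (2).

*The running time.* There is a fixed primitive recursive $g$ with the following property. Building the initial system and making the first application take time at most $g(n)$. Each of the other $k-1$ applications, and the final check, takes time at most $F_\omega(g(x))$ on data of size $x$. By (1), this proves (a).

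For (b), note that $g(x)\le F_\omega(x)$ for large $x$. So the total time is at most $F_\omega^{2k+2}(n+c)$ for a constant $c$. Since $k\le n$, this is at most $F_{\omega+1}(O(n))$. ∎

**Proof A.5** (for Proposition 3.2). Let $X\subseteq V$ consist of zero and the unit vectors. Suppose $(v,v')\in K_\ell\cap X^2$. Then $vM_\sigma$ and $v'M_{\ell\sigma}$ have equal coordinate sums. By transparency, they are a common positive multiple of a pair in $X^2$.

So the restrictions of the relations to $X^2$ satisfy (2), with the matrices replaced by their normalized actions on $X$. Lemma A.3 holds for such finite systems with $h=|X|^2$, because its Claim 1 is then immediate. Each of the $k$ applications has elementary cost. At depth 0, the decreasing relations stabilize within as many steps as there are pairs. ∎

## Appendix B. The Nested Lower Bound

A *program of rank 0* is an integer polynomial $\varphi$. It *accepts* $x$ iff $\varphi(x)\ne0$.

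A *program of rank $j\ge1$* is a finite flowchart. It operates on a vector $x$ of integer registers, which initially holds the input followed by zeros. It also has two finite sets of such vectors, Old and New, which are initially empty. Its instructions are of the following kinds.

- [P1] Apply an integer affine map to $x$.
- [P2] Go to either of two instructions.
- [P3] Insert $x$ into New.
- [P4] Replace Old by New, and then empty New.
- [P5] Require that $\varphi(x)\neq0$, for a given integer polynomial $\varphi$.
- [P6] Require that a given program of rank $j-1$ accepts $(x,x')$ for some $x'\in\text{Old}$.
- [P7] Accept.

An execution is *legal* iff it meets every requirement it encounters. The program *accepts* an input iff some legal execution reaches [P7].

By induction, a program can be regarded as having any higher rank. A program can also be used as a subroutine in a program of the same positive rank. To do so, give it fresh registers, empty the two sets, and continue when it accepts. This erases the caller's sets. Thus, at each rank, acceptance conditions are closed under conjunction and affine substitution (at rank 0, use products).

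**Lemma B.1.** *Let $n\ge1$ and $H_j=F_\omega^j(n)$. One can construct, primitive recursively in $j$ and $n$,*

*(a) a program $T_j$ of rank $j$ which accepts an integer $x$ iff $x\notin[0,H_j)$, and*

*(b) a subroutine $W_j$ of rank $\max\{j,1\}$ whose legal executions output numbers in $[0,H_j]$, and one of whose legal executions outputs $H_j$.*

*Proof.* Let $T_0$ be $x(x-1)\cdots(x-n+1)$, and let $W_0$ output $n$. Suppose $T_j$ and $W_j$ are given. Both new programs begin by running $W_j$ and then running $T_j$ on its output. This leaves exactly $H_j$ in a register $N$. They then empty the two sets.

*Arrays.* Single out two registers $i$ and $z$. Old will contain at most one vector for each value of $i$ in $[0,N]$, and no others. Its $z$-coordinate will be nonnegative. Call that coordinate $u_i$, and let $u_i=0$ if there is no such vector. Thus Old represents an array $u=(u_0,\dots,u_N)$.

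For $i,i'\in[0,N]$, the program $T_j$ accepts both $i-i'-1$ and $i'-i-1$ iff $i=i'$. So an instruction [P6] of rank $j+1$ can express the requirement
$$\text{Old contains a vector with index }i\text{ whose value differs from }z.\tag{4}$$

Let "repeat" mean repetition any finite number of times, possibly zero. Define the following macros.

- *next*: require $i\ne N$; $i:=i+1$.
- *skip*: $i:=0$; repeat {next}.
- *read*: $z:=0$; repeat {require (4); $z:=z+1$}.
- *write*: instruction [P3].
- *rest*: repeat {next; read; write}; instruction [P4].

The possible results of *read* are exactly the numbers in $[0,u_i]$. The same kind of loop, with two requirements [P5], selects an arbitrary number between zero and the minimum of two nonnegative quantities.

*Moves.* Take a further register $m\ge0$, and define four moves.

- [M1] $i:=0$; read; require $z\ne0$; $z:=z-1$; write; $m:=m+1$; rest.
- [M2] skip; $z:=m+1$; write; next; read; require $z\ne0$; $z:=z-1$; write; rest.
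- [M3] $i:=0$; require $m\ne0$; $m:=m-1$; read; $z:=z+1$; write; rest.
- [M4] skip; read; require $z\ne0$; replace $m$ by a number in $[0,\min\{m,z-1\}]$; next; read; $z:=z+1$; write; rest.

Each move writes nonnegative values at strictly increasing indices in $[0,N]$. So it leaves Old representing an array. Define
$$\mathrm{val}(u,m)=F_N^{u_N}\circ\dots\circ F_1^{u_1}\circ F_0^{u_0}(m).$$
This is at least $m$, and it is nondecreasing in each argument.

*Claim 1: No move increases* val.

Reading too little, or ending *rest* early, only lowers entries. So suppose neither occurs. Moves [M1] and [M3] transfer one unit between $u_0$ and $m$, which preserves val.

Let $i$ be the index at which *skip* ends. Move [M2] discards $u_0,\dots,u_i$ and replaces one application of $F_{i+1}$ to $m$ by the equal quantity $F_i^{m+1}(m)$. Move [M4] discards $u_0,\dots,u_i$, increments $u_{i+1}$, and replaces $m$ by some $m'\le m$ with $m'+1\le u_i$. Then $F_{i+1}(m')=F_i^{m'+1}(m')\le F_i^{u_i}(m)$.

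*Claim 2: Let $u^*=(0,\dots,0,1)$. The moves can lead from $(u^*,N)$ to $(0,H_{j+1})$, and back.*

Apply [M1] when $u_0>0$. Otherwise apply [M2] with $i+1$ the least index of a nonzero entry. Read and copy exactly. These steps preserve val and decrease $(u_N,\dots,u_0)$ lexicographically. So they end at the zero array with $m=F_N(N)=H_{j+1}$. Moves [M3] and [M4] can reverse each step.

*The subroutine $W_{j+1}$.* It sets up $(u^*,N)$, makes any number of moves, and outputs $m$. The two claims give (b).

*The program $T_{j+1}$.* On input $x$, it starts with the zero array and performs
$$m:=0;\quad\text{repeat }\{\text{require }m\ne x;\ m:=m+1\}.$$
It then makes any number of moves. Finally it sets $i:=N$, reads, requires $z\ne0$, and runs $T_j$ on $m$. These last steps can be completed legally iff $u_N\ge1$ and $m\ge N$.

If $x<0$ or $x\ge H_{j+1}$, the first loop can produce $m=H_{j+1}$, and Claim 2 gives acceptance. If $0\le x<H_{j+1}$, Claim 1 keeps val at most $x$, whereas acceptance needs $\mathrm{val}\ge F_N(N)$. This gives (a). ∎

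**Lemma B.2.** *From a program of rank $k\ge1$ and a nested architecture with $k$ levels, one can construct, primitive recursively, games $G_0$ and $G_1$ with that architecture as follows. (a) If the program does not accept zero, the games are isomorphic. (b) If it does, zero is a Nash payoff of $G_0$ but not of $G_1$.*

*Proof.* First suppose the players are $1,\dots,k$, with one at each level.

*The games.* In each period, player $j$ chooses a bit $a_j$, and then chance tosses independent fair coins $b_0,\dots,b_k$. Player $j$ observes $a_i$ and $b_i$ for all $i\ge j$. Nobody observes $b_0$.

Until play stops, one *call* is active. It consists of a program, a current instruction, registers $x$, and a single stored vector $x'$. The stored vector has a tag, which is "none", "new", or "old", and which is "none" when the call begins. There is also a bit $s$, called the *side*. The game $G_s$ begins with side $s$ and with a call of the given program on input zero.

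A call of rank $j\ge1$ processes one instruction per period.

- At [P1], the affine map is applied.
- At [P2], the coin $b_j$ selects the next instruction.
- At [P3], if $b_{j-1}=1$, then $x':=x$ with tag "new". Otherwise the stored vector and its tag are unchanged.
- At [P4], the tag "new" becomes "old", and any other tag becomes "none".
- At [P5] or [P6] with $b_j=1$, the side becomes $s+a_j$ modulo 2. The call proceeds whether or not the requirement is met.
- At [P5] or [P6] with $b_j=0$, the side becomes $a_j$, and the call is abandoned for an *audit*. At [P5], the audit calls $\varphi$ on $x$. At [P6], it calls the given lower program on $(x,x')$ if the tag is "old", and otherwise play stops.
- At [P7], everyone receives $-s$, and play stops.

A call of a polynomial $\varphi$ on $x$, after $t$ periods, gives everyone the expected payoff $-s\gamma^t\varphi(x)^2$, and play stops. The constant $\gamma>0$ is chosen in Claim 1. All other payoffs are zero. After play stops, actions and coins continue without effect.

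*Claim 1: These are finite-state games.*

Only the registers and the stored vector take infinitely many values. Collect them in one vector $\xi$, which is initially zero. In each period, $\xi$ undergoes one of finitely many integer affine maps. Let $\mu(\xi)$ be the row vector of all monomials in $\xi$, up to twice the largest degree of a polynomial in the program or its lower programs. Then $\mu(\xi)$ is multiplied by one of finitely many integer matrices $J$. Choose a rational $\gamma>0$ such that each row of each $\gamma J$ has absolute sum at most 1.

As in Turakainen 1969, signed weights can be simulated by probabilities. Replace $\xi$ by a hidden token, which is a signed monomial or null. It begins as the constant monomial with positive sign. It moves from monomial $d$ to monomial $d'$ with probability $\gamma|J_{dd'}|$, and its sign is then multiplied by the sign of $J_{dd'}$. With the remaining probability it becomes null forever.

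Given all actions and coins, the token's signed indicator vector has expectation $\gamma^t\mu(\xi)$. At a call of $\varphi$, pay $-s$ times the token's sign times its monomial's coefficient in $\varphi(x)^2$, and pay zero if the token is null. This has the stated expectation.

*Some observations.* Everything about the calls depends only on the coins. A call of rank $j\ge1$ follows an execution of its program, and that execution has well-defined sets Old and New. The call's starting time, input, and execution are determined by the coins $b_j,\dots,b_k$, so player $j$ knows them. A stored vector tagged "old" belongs to Old. Conversely, each member of Old is stored with that tag for some values of the coins $b_{j-1}$ during the call.

*Claim 2: (a) holds.*

Define *marked* calls recursively. The initial call is marked. A call is also marked if it begins by an audit at the first unmet requirement of a marked call. By induction, no marked call's program accepts its input.

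Let player $j$ exchange her two actions exactly at the first unmet requirement of a marked call of rank $j$. She knows when this occurs. So do the better-informed players, who rename their observations of her action accordingly. This defines a relabeling.

Compare a play of $G_0$ with the play of $G_1$ having the same coins and the renamed actions. Until play stops, the sides differ exactly while a marked call is active and has not passed an unmet requirement. This is true initially. At a met requirement of such a call, proceeding preserves the difference, while an audit removes it. At the first unmet requirement the actions differ, so proceeding removes the difference, while an audit passes it to the next marked call. Once the sides agree, no further actions are exchanged.

While the sides differ, [P7] cannot be reached, since the execution would be legal. A marked polynomial call has $\varphi(x)=0$. So the expected payoffs always agree, and they still agree after averaging over $b_0$. The signal probabilities also agree. Proposition 2.1 gives (a).

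*Claim 3: (b) holds.*

Given the actions and coins, every expected period payoff is nonpositive. In $G_0$, always choosing 0 keeps the side at 0 and yields zero. So this profile is a Nash equilibrium.

Now fix any pure profile in $G_1$. I show by induction on $j$ that, if a call of rank $j$ begins with side 1 on an accepted input, then some finite continuation of the coins produces a negative expected payoff. This is immediate for $j=0$.

For $j\ge1$, fix the future coins $b_{j+1},\dots,b_k$ arbitrarily. Choose the coins $b_j$ to follow a legal accepting execution, with $b_j=1$ at every requirement. Player $j$'s actions along this execution are then determined, whatever the coins $b_0,\dots,b_{j-1}$ may be. If she chooses 0 at every requirement, then [P7] is reached with side 1.

Otherwise, take a requirement at which she chooses 1, and change that period's coin $b_j$ to 0. If the requirement is of kind [P6], also choose the earlier coins $b_{j-1}$ so that a witness to it is stored with tag "old". The audit then begins a call of lower rank, with side 1, on an accepted input. This completes the induction.

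Thus every pure profile in $G_1$ has a negative payoff, and so does every mixed profile.

*Other players.* If a level has further players, give each of them one action and the common payoff. Let her signal be the action and signal of the above player at her level, and let her rename it as that player does. Both claims are unaffected. ∎

**Proof B.3** (for Theorem 3.3). By Lemma B.2, it suffices to construct a program of rank $k$ which accepts zero iff the machine halts within $H_k$ steps.

The program first uses $W_k$ to set a clock $t$. Before each simulated step, it requires $t\ne0$ and decrements $t$. At a test of a counter $x$, it takes either of two branches. On the nonzero branch, it requires $x\ne0$ and decrements $x$. On the zero branch, it runs $T_k$ on $x-1$. It accepts when the machine halts.

The clock keeps every counter in $[0,H_k]$. So the zero branch can be completed legally iff $x=0$. Hence every legal execution simulates the machine correctly, for at most $H_k$ steps, and the clock can be set to permit that many. ∎

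## Appendix C. Undecidability

**Proof C.1** (for Theorem 4.1). Proposition 2.1 places $\mathrm{Iso}(\succcurlyeq)$ in $\Pi^0_1$. Call two incomparable players 1 and 2.

Take a deterministic Turing machine with a one-way infinite tape and blank symbol $\square$. Let $Y$ consist of the tape symbols and the state-symbol pairs. A *configuration* is a word in $Y^*$ containing exactly one pair. Write $u\to u'$ when $u$ and $u'$ are configurations of equal length and one step leads from $u$ to $u'$. A finite automaton can recognize this relation by reading the two words in parallel. Let $Z_0$ and $Z_1$ be disjoint regular sets of configurations.

*The games.* In each period, players 1 and 2 choose bits and then receive independent uniform signals from $Y$. Let $u_1$ and $u_2$ be the signal words received before the current period. In $G_s$, for $s\in\{0,1\}$, everyone receives $-1$ if at least one of the following holds, and zero otherwise.

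- [1] $a_1\ne a_2$, and either $u_1=u_2$ or $u_1\to u_2$.
- [2] $u_1$ ends with $\square$, and $a_1$ differs from player 1's previous action.
- [3] $u_1\in Z_b$ and $a_1\ne sb$, for some $b\in\{0,1\}$.

The state records player 1's previous action and the states of deterministic automata for these conditions. So the games are finite-state and transparent.

Each other player $j$ has one action. She observes $\sigma_1$ if $j\succcurlyeq1$, and she observes $\sigma_2$ if $j\succcurlyeq2$. By transitivity and the incomparability of 1 and 2, the games have architecture $\succcurlyeq$.

Call $\chi:Y^*\to\{0,1\}$ a *solution* iff [a] $\chi(u)=\chi(u')$ whenever $u\to u'$, [b] $\chi(u\square)=\chi(u)$ for all $u$, and [c] $\chi=b$ on each $Z_b$.

*Claim 1: A solution yields an isomorphism from $G_0$ to $G_1$.*

Let player $i\in\{1,2\}$ exchange her actions iff $\chi(u_i)=1$, and let her observers rename their signals accordingly. Each of [1]–[3] is preserved.

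*Claim 2: A pure profile with payoff zero in $G_1$ yields a solution, which is computable from the profile.*

Let $\chi_i(u)$ be player $i$'s action after the signals $u$. Every pair of equally long words has positive probability, so none of [1]–[3] ever holds. Hence $\chi_1=\chi_2$, and this function is a solution.

*(a).* Let $Z_0$ contain only the one-symbol initial configuration on blank tape, which may be assumed not to be halting. Let $Z_1$ contain the halting configurations. If the machine never halts, a solution is given by the indicator of the configurations from which it eventually halts. So the games are isomorphic.

If the machine halts, pad the initial configuration with enough blanks and follow the computation. Conditions [a]–[c] then conflict. By Claim 2, every profile in $G_1$ has a negative payoff. In $G_0$, always choosing 0 is a Nash equilibrium with payoff zero. Thus non-halting reduces to every sameness relation.

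*(b).* Take disjoint computably enumerable sets $S_0,S_1\subseteq\mathbb N$ which no computable set separates. Take a machine with two halting states, which on input $n$ reaches halting state $b$ iff $n\in S_b$. Let $Z_b$ contain the configurations in halting state $b$.

The indicator of the configurations that lead to halting state 1 is a solution. So the games are isomorphic. A computable isomorphism would carry the all-zero profile of $G_0$ to a computable profile with payoff zero in $G_1$. By Claim 2 there would be a computable solution. Its values on the initial configurations would separate $S_0$ from $S_1$, which is impossible. ∎
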